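# Limits of robust identifiability for symbolic recovery of differential equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise robust Jacobian rank computation (NR-JRC) certifies from noisy samples that a function solves only one nonlinear partial differential equation (PDE) built from a given library of derivatives. For a library of order $r$, it estimates derivatives of order $r+1$ and needs an a priori bound $M$ on the derivatives up to some order $s$. We determine how far these requirements can be relaxed. One derivative can always be saved, which raises the tolerable noise level from order $M^{-(r+1)/(s-r-1)}$ to $M^{-r/(s-r)}$. For every $r\ge2$, there are libraries for which no test improves this exponent. For a second family of libraries, we find the exact exponent for every analytic PDE involving the highest derivative and every smooth solution satisfying the Jacobian criterion. Finally, the bound $M$ cannot be dropped. For a fixed second-order library, every continuous function is a uniform limit of polynomials that each solve infinitely many PDEs, and these polynomials can match any finite set of samples exactly.

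## 1 Introduction

Algorithms for the symbolic recovery of differential equations (Brunton et al., 2016; Rudy et al., 2017) return a law that fits the observations. This law can be trusted only if no other candidate fits equally well. For exact data, Scholl et al. (2022) showed that a full-rank Jacobian of the library guarantees uniqueness among analytic PDEs. Hauger, Scholl and Kutyniok (2024) turned this criterion into the test NR-JRC for noisy data. They noted two weaknesses: the Jacobian costs an additional numerical derivative, and the thresholds involve bounds that may be unknown. Other work treats linear PDEs observed along one trajectory (He et al., 2022), generic identifiability in finite dictionaries (Boullé et al., 2026), recovery as the noise vanishes (Morina et al., 2026), and stability bounds for ordinary differential equations (Pan and Bölcskei, 2026). To our knowledge, it has remained open whether a different test could avoid the two weaknesses. We show that the first can be avoided and the second cannot, and we compute the exact cost of the derivative bound.

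Our constructions adapt several known ideas. Using the relative phases of three plane waves goes back to Šverák (1992). Gluing solutions at points where an equation degenerates is the mechanism of the universal equations of Rubel (1981) and Duffin (1981). Equations with a dense set of polynomial solutions were found by Buck (1981) and Boshernitzan (1986), and our staircase encoding follows Kolmogorov (1957). The additional difficulty here is that each approximating function must solve two explicit evolution equations in a prescribed library, and, for the sharp bounds, must have the smallest possible $C^s$ norm.

## 2 Background

Let $Q=[0,1]^{m+1}$ have coordinates $t,x_1,\dots,x_m$. We write $x,y,z$ for $x_1,x_2,x_3$, and $\|v\|_j$ for the maximum on $Q$ of the absolute values of all derivatives of $v$ of order at most $j$. A *smooth* function is $C^\infty$ on a neighborhood of $Q$, and a *smooth solution* also satisfies its equation there.

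A *library* $G=(g_1,\dots,g_k)$ is a list of distinct entries, each a coordinate, the function $u$, or a spatial derivative of $u$. Evaluating it on $v$ gives a map $G[v]:Q\to\mathbb R^k$. Let $r\ge1$ be the highest order in $G$, and fix an integer $s\ge r+2$.

**Definition 1 (Critical noise level).** A function $v\in C^s(Q)$ is *ambiguous* if
$$v_t=F(G[v])\quad\text{on }Q \tag{1}$$
holds for two different analytic functions $F:\mathbb R^k\to\mathbb R$. The *critical noise level* of $u$ is
$$\epsilon^*(u,M)=\inf\{\|u-v\|_0:\ v\text{ is ambiguous},\ \|v\|_s\le M\}.$$

Ambiguity is non-uniqueness in the sense of Scholl et al. (2022). For all ambiguous functions constructed below, both right-hand sides are polynomials. Hence our impossibility results hold for polynomial, algebraic and analytic PDEs alike.

A test receives samples, a noise bound $\epsilon$ and the bound $M$. It is *sound* if it never certifies uniqueness when the samples lie within $\epsilon$ of an ambiguous $v$ with $\|v\|_s\le M$. If $\epsilon>\epsilon^*(u,M)$, no sound test certifies $u$, even if it happens to receive the exact values on all of $Q$. If $2\epsilon<\epsilon^*(u,M)$, the test that certifies whenever soundness allows succeeds for all data on $Q$ within $\epsilon$ of $u$.

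For comparison, NR-JRC estimates the Jacobian $J_G$ of $G[u]$ and thresholds the ratio $\rho$ of its smallest and largest singular values. Its constant $C_u$ corresponds to our $M$. Its finite difference error bound at step size $h$ is of order
$$\epsilon h^{-r-1}+Mh^{s-r-1}, \tag{2}$$
and its guarantee requires this to be small compared with the singular values. For fixed $u$ and the best $h$, the noise must therefore be $O(M^{-(r+1)/(s-r-1)})$.

We state our results for fixed $u$ and $M\to\infty$. Since $\epsilon^*(\delta u,M)=\delta\,\epsilon^*(u,M/\delta)$, they equally describe weak signals under a fixed bound. The positive constants $c,K$ may depend on $u,G,m,s$, but not on $M$ or on the integers $n,D$ below.

## 3 Methods

Subsection 3.1 improves the noise tolerance of NR-JRC. Subsections 3.2 and 3.3 prove matching impossibility results, first for solutions of linear PDEs and then for solutions of general analytic PDEs. Subsection 3.4 treats tests that use no derivative bound.

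### 3.1 Uniqueness without estimating the Jacobian

A full-rank Jacobian implies that the image of the library contains a ball. By a classical fixed point argument, this property survives uniform perturbations of the library.

**Theorem 1.** Let $\Gamma$ be $G$ itself, or $G$ with one entry replaced by $u_t$. Let $q$ be the highest order in $\Gamma$, and let $\|u\|_s\le M$. Suppose that $\Gamma[u]$ has a continuous right inverse $\tau:B\to Q$ on a closed ball $B\subset\mathbb R^k$ of radius $2R$. There is a constant $K_0=K_0(m,s,k)$ such that, if $n\ge s$ and
$$K_0\,(\epsilon n^q+Mn^{q-s})\le R, \tag{3}$$
then no ambiguous $v$ with $\|v\|_s\le M$ lies within $\epsilon$ of $u$ on the grid $Q\cap n^{-1}\mathbb Z^{m+1}$.

In particular, if the Jacobian of $\Gamma[u]$ has rank $k$ at an interior point, then for large $M$
$$\epsilon^*(u,M)\ge cM^{-q/(s-q)}.$$

*Proof.* Suppose that such a $v$ exists. Any $p\in Q$ lies in a cube formed by $s^{m+1}$ neighboring grid points. At these points, the Taylor polynomial of $u-v$ of degree $s-1$ at $p$ is bounded by $\epsilon+O(Mn^{-s})$. These values determine the polynomial. Rescaling and equivalence of norms give
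$$|\partial^\alpha(u-v)(p)|=O\big(n^{|\alpha|}(\epsilon+Mn^{-s})\big),\qquad|\alpha|\le q,$$
with constants depending only on $m$ and $s$. For suitable $K_0$, condition (3) thus implies $|\Gamma[v]-\Gamma[u]|\le R$ on $Q$.

Let $b$ lie within distance $R$ of the center of $B$. The map $\zeta\mapsto b+\zeta-\Gamma[v](\tau(\zeta))$ sends $B$ into itself. By Brouwer's theorem it has a fixed point, so $b\in\Gamma[v](Q)$. Hence $\Gamma[v](Q)$ contains a ball.

On the other hand, $v$ satisfies (1) for some $F_1\ne F_2$. Thus $G[v](Q)$ lies in the zero set of a nonzero analytic function, which has measure zero. We have $\Gamma[v]=\Phi\circ G[v]$, where $\Phi:\mathbb R^k\to\mathbb R^k$ is the identity or replaces one coordinate by $F_1$. Since $\Phi$ is smooth, $\Gamma[v](Q)$ also has measure zero, a contradiction.

For the last claim, the inverse function theorem on a $k$-dimensional slice provides $\tau$. Take $n=\lceil(2K_0M/R)^{1/(s-q)}\rceil$ and $\epsilon=R/(2K_0n^q)$. ∎

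Whenever the Jacobian criterion holds, we may take $\Gamma=G$ and $q=r$. This saves one derivative compared with (2).

### 3.2 Solutions of linear PDEs

To match Theorem 1, we must destroy the rank of $J_G$ at every point while retaining an exact PDE. We first concentrate the $q$-th derivatives of each Fourier mode on thin strips, arranged so that strips of three different modes never meet. Write $X=(y,z)$ and $j_+=\max(j,0)$.

**Lemma 1.** Let $2\le q\le s$. For all integers $n\ge2$ and $D\ge1$, there are smooth functions $E_w:\mathbb R^2\to\mathbb C$, indexed by $w\in\mathbb Z^2$ with $|w|_\infty\le D$, with the following properties.

1. $|E_w(X)-e^{\mathrm iw\cdot X}|\le Kn^{-q}$.
2. $|\partial^\alpha E_w|\le KD^{9s}n^{(|\alpha|-q)_+}$ for $|\alpha|\le s$.
3. If $v=\operatorname{Re}\sum_wc_wE_w$, where the functions $c_w$ do not depend on $X$, then any three derivatives of $v$ of order $q$ in $X$ satisfy a nontrivial polynomial relation.

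*Proof.* Put $E_0=1$ and $\theta=D^{-8}/200$. We first choose phases $b_w$, $w\ne0$, such that no point lies in three of the sets
$$\Sigma_w=\{X:\operatorname{dist}(n\,w\cdot X-b_w,\,2\pi\mathbb Z)\le\theta\}.$$
Any three distinct nonzero indices satisfy a relation $\sum_{j=1}^3\nu_jw_j=0$ with $0\ne\nu\in\mathbb Z^3$ and $|\nu|_1\le6D^2$. If they span the plane, take their $2\times2$ minors with alternating signs. Otherwise use the proportionality of $w_1$ and $w_2$. A common point of the three sets would force
$$\operatorname{dist}\Big(\sum_j\nu_jb_{w_j},\,2\pi\mathbb Z\Big)\le6D^2\theta .$$
For independent uniform phases, this event has probability less than $2D^2\theta$. There are at most $8D^2$ nonzero indices, and hence fewer than $86D^6$ triples. Since $172D^8\theta<1$, suitable phases exist.

Choose a smooth $2\pi$-periodic function $\omega\ge0$ with mean one that vanishes at distance greater than $\theta$ from $2\pi\mathbb Z$ and satisfies $|\omega^{(j)}|\le K\theta^{-1-j}$ for $j\le s$. Its Fourier coefficients satisfy $\hat\omega_0=1$ and $|\hat\omega_l|\le1$. For $w\ne0$, define $E_w(X)=e_w(w\cdot X)$, where
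$$e_w(\xi)=\sum_{l\in\mathbb Z}\frac{\hat\omega_l\,e^{-\mathrm ilb_w}}{(1+ln)^q}\,e^{\mathrm i(1+ln)\xi}.$$
Property 1 follows from $|1+ln|\ge|l|n/2$ and $q\ge2$. Differentiating gives
$$e_w^{(q)}(\xi)=\mathrm i^qe^{\mathrm i\xi}\,\omega(n\xi-b_w).\tag{4}$$
Thus $|e_w^{(j)}|\le K\theta^{-s}n^{j-q}$ for $q\le j\le s$. For $j<q$, the function $e_w^{(j)}$ is periodic with mean zero, so its supremum is at most $2\pi$ times that of $e_w^{(j+1)}$. Together with $|w^\alpha|\le D^s$, this proves property 2.

Finally, let $\alpha_1,\alpha_2,\alpha_3$ have order $q$. Then
$$(\partial^{\alpha_1}v,\partial^{\alpha_2}v,\partial^{\alpha_3}v)=\sum_{w\ne0}\operatorname{Re}\big(c_we_w^{(q)}(w\cdot X)\big)\,(w^{\alpha_1},w^{\alpha_2},w^{\alpha_3}).$$
By (4), the term with index $w$ vanishes outside $\Sigma_w$. At each point, at most two terms are therefore nonzero. The left side thus takes values in a finite union of planes through the origin of $\mathbb R^3$. The product of their defining linear forms is the required polynomial. ∎

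**Theorem 2.** Let $q\ge2$, and let $G$ contain three derivatives of order $q$ in the variables $y,z$. Let $u$ be a smooth solution of a constant coefficient equation $u_t=\sum_\alpha c_\alpha\partial^\alpha u$ whose terms belong to $G$ and involve no differentiation in $y$ or $z$. Then
$$\epsilon^*(u,M)\le M^{-q/(s-q)+o(1)}.$$

*Proof.* Multiply $u$ by a product of one-variable cutoffs, each equal to one near $[0,1]$, so that it becomes smooth with compact support in $(-1,2)^{m+1}$. Expand it in $X\in(-\pi,\pi)^2$ as $u=\sum_wu_we^{\mathrm iw\cdot X}$. Every $C^j$ norm of $u_w$ decays faster than any power of $|w|$. The equation does not differentiate in $X$, so each $u_w$ solves it when the remaining variables lie in $[0,1]$.

Consequently,
$$v=\operatorname{Re}\sum_{|w|_\infty\le D}u_wE_w$$
solves the same equation $v_t=F(G[v])$ as $u$. Lemma 1 gives a nonzero polynomial $H$ with $H(G[v])=0$. Both $F$ and $F+H$ satisfy (1), so $v$ is ambiguous.

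Fix $\gamma>0$ and set $D=\lceil n^\gamma\rceil$. The omitted Fourier modes contribute less than any power of $1/n$. Lemma 1 therefore yields
$$\|v-u\|_0\le K_\gamma n^{-q},\qquad\|v\|_s\le K_\gamma n^{s-q+9s\gamma}.\tag{5}$$
Take the largest $n$ for which the second bound is at most $M$. This gives $\epsilon^*(u,M)=O_\gamma(M^{-q/(s-q+9s\gamma)})$, and $\gamma$ was arbitrary. ∎

### 3.3 Solutions of analytic PDEs

We now remove all assumptions on the equation solved by $u$. The approximating function must then be supplied with an evolution equation of its own. We obtain it from an operator with polynomial coefficients whose kernel approximates as well as splines do.

**Lemma 2.** Let $1\le q<s$, and fix an even integer $N>s$. For each $n\ge1$, there are finitely many functions $\varphi_j\in C^s[0,1]$ such that $Sf=\sum_jf(j/n)\varphi_j$ satisfies, on $[0,1]$,
$$|Sf-f|\le Kn^{-q}\|f\|_{C^q(\mathbb R)},\qquad|(Sf)^{(i)}|\le Kn^{(i-q)_+}\|f\|_{C^q(\mathbb R)}\quad(0\le i\le s).\tag{6}$$
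Moreover, for every $\eta>0$ there is a nonzero polynomial $a$ such that
$$L=a\,\partial^{q+1}-Na'\,\partial^q$$
has the following properties.

1. Each $\varphi_j$ lies within $\eta$ in $C^s[0,1]$ of a function $\tilde\varphi_j$ with $L\tilde\varphi_j=0$.
2. For every $f\in C^s[0,1]$, there is $\psi\in C^s[0,1]$ with $L\psi=f$.

*Proof.* The operator $S$ is a quasi-interpolant of the type of Strang and Fix (1973). Let $\beta$ be the multiple of $\sin^N(\pi\xi)\mathbf 1_{[0,1]}(\xi)$ with integral one. Convolve it $q$ times with $\mathbf 1_{[0,1]}$ and call the result $\varphi_*$. The Fourier transform of $\varphi_*$ vanishes to order at least $q$ on $2\pi\mathbb Z\setminus\{0\}$.

By solving a Vandermonde system, choose a linear combination $\varphi$ of $q$ integer translates of $\varphi_*$ with $\int\varphi=1$ and $\int\xi^l\varphi=0$ for $1\le l<q$. Poisson summation gives $\sum_j(\xi-j)^l\varphi(\xi-j)=\int\xi^l\varphi$ for $0\le l<q$. With $\varphi_j(x)=\varphi(nx-j)$, the operator $S$ therefore reproduces polynomials of degree less than $q$.

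Let $T$ be the Taylor polynomial of $f$ of degree $q-1$ at a given point. Then $Sf=T+S(f-T)$. At that point, $S(f-T)$ involves a bounded number of terms, with coefficients $O(n^{-q}\|f\|_{C^q})$. This proves (6).

For property 1, note that $\varphi_*^{(q)}$ is a $q$-th difference of $\beta$. On each cell $[l/n,(l+1)/n]$, we thus have $\varphi_j^{(q)}=A_{jl}\sin^N(\pi nx)$ for a constant $A_{jl}$. The quotient of $\sin(\pi nx)$ by $\prod_{l=0}^n(x-l/n)$ is smooth and has no zero in $[0,1]$. Approximating this quotient gives polynomials $a$ that converge to $\sin(\pi nx)$ in $C^s[0,1]$ and whose zeros in $[0,1]$ are exactly the simple zeros $l/n$.

Define $\tilde\varphi_j$ by $\tilde\varphi_j^{(q)}=A_{jl}a^N$ on the $l$-th cell, keeping the derivatives of order less than $q$ at $0$. The pieces join in $C^s$ because $N>s$. We have $L\tilde\varphi_j=0$, and $\tilde\varphi_j\to\varphi_j$ in $C^s$ as $a\to\sin(\pi nx)$.

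For property 2, set $\phi=a^N\int fa^{-N-1}$ on each open cell, using any primitive. There $\phi\in C^{s+1}$ and $a\phi'-Na'\phi=f$. Differentiating $i\le s$ times gives
$$a\phi^{(i+1)}-\nu a'\phi^{(i)}=f_i,\qquad\nu=N-i\ge1,$$
where $f_i$ is $f^{(i)}$ plus a combination of $\phi,\dots,\phi^{(i-1)}$ with polynomial coefficients. Suppose inductively that these lower derivatives extend continuously to $[0,1]$. Then so does $f_i$. Since $(\phi^{(i)}a^{-\nu})'=f_ia^{-\nu-1}$, l'Hôpital's rule gives, from either side of a zero $x_0$ of $a$,
$$\lim_{x\to x_0}\phi^{(i)}=\lim_{x\to x_0}\frac{\phi^{(i)}a^{-\nu}}{a^{-\nu}}=-\frac{f_i(x_0)}{\nu a'(x_0)}.$$
Hence $\phi^{(i)}$ also extends continuously, and $\phi\in C^s[0,1]$. Let $\psi$ be a $q$-fold primitive of $\phi$. ∎

**Theorem 3.** Let $q\ge1$, let $G$ contain $x$, $\partial_x^qu$ and $\partial_x^{q+1}u$, and let $u$ be any smooth function.

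(a) If $G$ also contains $y$, $\partial_y^qu$ and $\partial_y^{q+1}u$, then $\epsilon^*(u,M)\le KM^{-q/(s-q)}$ for large $M$.

(b) If $q\ge2$ and $G$ also contains three derivatives of order $q$ in $y,z$, then $\epsilon^*(u,M)\le M^{-q/(s-q)+o(1)}$.

*Proof.* Cut off $u$ as in Theorem 2. Subscripts on $S$ and $L$ indicate the variable in which they act. In cases (a) and (b) respectively, put
$$v_0=S_xS_yu,\qquad v_0=\operatorname{Re}\sum_{|w|_\infty\le D}(S_xu_w)E_w\quad\text{with }D=\lceil n^\gamma\rceil.$$
Note that $(i-q)_++(j-q)_+\le s-q$ whenever $i+j\le s$. In case (a), applying (6) in both variables gives $\|v_0-u\|_0\le Kn^{-q}$ and $\|v_0\|_s\le Kn^{s-q}$. In case (b), combining (6), Lemma 1 and the decay of the $u_w$ shows that $v_0$ satisfies (5). It therefore suffices to prove that, for fixed $n$, the function $v_0$ is a $C^s$ limit of ambiguous functions.

In both cases $v_0$ is a finite sum
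$$v_0=\operatorname{Re}\sum_{j,l}c_{jl}\,\varphi_j(x)\,W_l .$$
Here $W_l$ is $\varphi_l(y)$ or $E_l(y,z)$, and the $c_{jl}$ are smooth functions of the remaining variables, including $t$. Replace each $c_{jl}$ by a polynomial and each $\varphi_j$ by $\tilde\varphi_j$. In case (a), also replace $W_l$ by $\tilde\varphi_l(y)$. These changes can be made arbitrarily small in $C^s$. Call the result $v_1$, and keep the names $c_{jl}$ and $W_l$.

Set $\psi_{j,0}=\tilde\varphi_j$, and use Lemma 2 to choose $\psi_{j,i+1}\in C^s[0,1]$ with $L\psi_{j,i+1}=\psi_{j,i}$. For $\Lambda>0$, define
$$v=\operatorname{Re}\sum_{j,l}\sum_{i\ge0}\Lambda^{-i}\,(\partial_t^ic_{jl})\,\psi_{j,i}(x)\,W_l .$$
The sum is finite because the $c_{jl}$ are polynomials. Hence $v\to v_1$ in $C^s$ as $\Lambda\to\infty$. Since $L\psi_{j,0}=0$, shifting the index $i$ gives
$$v_t=\Lambda L_xv .$$
The right side is a polynomial $F$ in the entries of $G[v]$.

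There is also a nonzero polynomial $H$ with $H(G[v])=0$. In case (a), it is given by $L_yv=0$. In case (b), it is given by property 3 of Lemma 1. Both $F$ and $F+H$ satisfy (1), so $v$ is ambiguous. ∎

**Corollary 1 (Exact exponents).** Let $u$ be a smooth solution of (1) such that $J_G$ has rank $k$ at an interior point. Assume one of the following.

1. The hypotheses of Theorem 2 hold with $q=r$.
2. The library is as in Theorem 3(b), its only entry of order greater than $q$ is $\partial_x^{q+1}u$, and $F$ is any analytic function that depends on this entry.

Then
$$\epsilon^*(u,M)=M^{-q/(s-q)+o(1)}.$$

*Proof.* Theorems 2 and 3 give the upper bounds. In the first case, Theorem 1 with $\Gamma=G$ gives the lower bound.

In the second case, form $\Gamma$ by replacing $\partial_x^{q+1}u$ with $u_t$. Its highest order is $q$. We have $\Gamma[u]=\Phi\circ G[u]$, where $\det D\Phi$ is the partial derivative of $F$ with respect to the replaced entry. This is a nonzero analytic function. The interior points where $J_G$ has rank $k$ have a nonempty open image under $G[u]$, so $\det D\Phi\ne0$ somewhere on that image. At a corresponding point, $\Gamma[u]$ has rank $k$, and Theorem 1 applies. ∎

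### 3.4 Tests without derivative bounds

Theorem 3 already shows that $M$ cannot be dropped, but its ambiguous functions have limited smoothness. For algebraic PDEs, Hauger et al. (2024) assume that the solution is algebraic. One might hope that this assumption could replace the derivative bound. It cannot, even if the solution is known to be a polynomial.

**Theorem 4.** Let $G$ contain $x,y,u_{xx},u_{xz},u_{yy},u_{yz}$. For every continuous $u:Q\to\mathbb R$, every $\epsilon>0$ and every finite set $Z\subset Q$, there is an ambiguous polynomial $v$ with
$$\|v-u\|_0<\epsilon\qquad\text{and}\qquad v=u\ \text{ on }Z.$$

*Proof.* For univariate polynomials $f_1,f_2$ and $\Lambda>0$, put
$$L_1=(\partial_x-f_1'(x)\partial_z)\,\partial_x,\qquad L_2=(\partial_y-f_2'(y)\partial_z)\,\partial_y .$$
Let $\mathcal V$ be the vector space of polynomials with $v_t=\Lambda L_1v$ and $L_2v=0$. Its elements solve $v_t=\Lambda L_1v+\kappa L_2v$ for every $\kappa\in\mathbb R$, so they are ambiguous. We claim that any finitely many continuous functions can be approximated uniformly, to any accuracy, from a single space $\mathcal V$.

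It suffices to treat smooth functions $u$ with compact support in $(-1,2)^{m+1}$. Suppressing the variables $t,x_4,\dots,x_m$, we have
$$u(x,y,z)=\int_{-1}^x\int_{-1}^yu_{xy}(\xi,\zeta,z)\,d\zeta\,d\xi .$$
Divide $[-1,1]$ into equal intervals $I_0,\dots,I_{n-1}$, and pick $\xi_i\in I_i$. Temporarily let $f_1,f_2$ be the step functions with $f_1=2i$ and $f_2=2ni$ on $I_i$. The intervals $[0,1]+2i+2nj$ are pairwise disjoint for $0\le i,j<n$. Hence there is a continuous function $P$, which also depends on the suppressed variables, with
$$P(z+2i+2nj)=u_{xy}(\xi_i,\xi_j,z)\qquad(0\le z\le1).$$
The function
$$v_0=\int_{-1}^x\int_{-1}^yP\big(z+f_1(\xi)+f_2(\zeta)\big)\,d\zeta\,d\xi$$
then lies within $K/n$ of $u$ on $Q$.

Replace $P$ by a polynomial that is uniformly close on the relevant compact set. Next replace $f_1,f_2$ by polynomials that are close in $L^1[-1,1]$ and bounded there by $2n^2+1$. Since $P$ is now Lipschitz on bounded sets, these steps change $v_0$ by arbitrarily little on $Q$. The resulting $v_0$ is a polynomial, and differentiation gives $L_1v_0=L_2v_0=0$.

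The operator
$$(\mathcal Ip)(x,y,z)=\int_0^x\int_0^\xi p\big(\zeta,\,y,\,z+f_1(\xi)-f_1(\zeta)\big)\,d\zeta\,d\xi$$
maps polynomials to polynomials, satisfies $L_1\mathcal Ip=p$, and commutes with $\partial_t$ and $L_2$. Therefore the finite sum
$$v=\sum_{i\ge0}\Lambda^{-i}\,\mathcal I^i\partial_t^iv_0$$
belongs to $\mathcal V$. It converges to $v_0$ as $\Lambda\to\infty$. The choices of $n,f_1,f_2,\Lambda$ can be made for finitely many functions at once, which proves the claim.

To interpolate, choose for each $p\in Z$ a continuous function $\chi_p:Q\to[0,1]$ that equals one at $p$ and vanishes on the rest of $Z$. Approximate $u$ and all $\chi_p$ within $\eta$ by elements $v$ and $v_p$ of one space $\mathcal V$, where $\eta|Z|\le1/2$. The matrix $(v_p(p'))_{p',p\in Z}$ has an inverse of $\ell^\infty$ operator norm at most $2$. Adding a combination of the $v_p$ with coefficients at most $2\eta$ in absolute value thus makes $v$ agree with $u$ on $Z$. The result stays in $\mathcal V$, and its error is at most $(1+4|Z|)\eta$, which is less than $\epsilon$ for small $\eta$. ∎

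For these libraries, a sound test without a derivative bound can never certify uniqueness. Because the samples match exactly, the obstruction also applies to Gaussian or any other additive noise. A randomized test that wrongly certifies ambiguous functions with probability at most $\alpha$ certifies every function with probability at most $\alpha$.

## 4 Examples

We illustrate the results with closed-form examples. In the first two, both competing equations stay fixed as the noise tends to zero.

**Diffusion against a cubic PDE.** Let $m=3$ and $G=(u_{xx},u_{yy},u_{yz},u_{zz})$. For small $\delta>0$, the function
$$u=e^{t+x}+\delta\Big(\frac{y^3+z^3}{6}+\frac{x(y+z)^2}{2}\Big)$$
solves $u_t=u_{xx}$, and $G[u]=(e^{t+x},\delta(x+y),\delta x,\delta(x+z))$. Thus $\rho(J_G)\asymp\delta$ throughout $Q$. All constants in this example are independent of $\delta$.

Let $\omega$ be smooth and $2\pi$-periodic with mean one and support in $[-1,1]+2\pi\mathbb Z$. Let $\Omega$ be periodic with $\Omega'''=\omega-1$, and define
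$$v=u+\frac{\delta}{n^2}\big(y\Omega'(ny)+z\Omega'(nz)+x\Omega'(ny+nz-\pi)\big)-\frac{2\delta}{n^3}\big(\Omega(ny)+\Omega(nz)\big).$$
Then
$$v_{yy}-v_{yz}=\delta y\,\omega(ny),\qquad v_{zz}-v_{yz}=\delta z\,\omega(nz),\qquad v_{yz}=\delta x\,\omega(ny+nz-\pi).$$
Since $3<\pi$, at least one of these expressions vanishes at each point. Hence $v$ solves both
$$v_t=v_{xx}\qquad\text{and}\qquad v_t=v_{xx}+v_{yz}(v_{yy}-v_{yz})(v_{zz}-v_{yz}).$$

We have $\|v-u\|_0\le K\delta n^{-2}$ and $\|v\|_s\le e^2+K\delta n^{s-2}$. Conversely, Theorem 1 applies with $R=c\delta$. Choosing $n$ as a suitable multiple of $\delta^{-1/(s-2)}$ in each bound gives
$$\epsilon^*(u,10)\asymp\delta^{s/(s-2)},$$
whereas (2) requires $\epsilon=O(\delta^{s/(s-3)})$. For $s=5$, NR-JRC is guaranteed to tolerate noise of order $\rho^{5/2}$, and the best possible order is exactly $\rho^{5/3}$.

**Transport against a quadratic PDE.** A derivative bound is already necessary for $m=2$ and $G=(u_x,u_{xy})$. Consider the corrugation, in the style of Kuiper (1955),
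$$v_n=\int_0^{x+t}\sin\big(y+\xi\sin(n\xi)\big)\,d\xi .$$
It solves both $v_t=v_x$ and $v_t=v_x+v_x^2+v_{xy}^2-1$. The mean of $\sin(y+\xi\sin\vartheta)$ over $\vartheta$ is $J_0(\xi)\sin y$, where $J_0$ is the Bessel function. One integration by parts shows that $v_n$ lies within $K/n$ of
$$u=\sin y\int_0^{x+t}J_0(\xi)\,d\xi .$$
This function solves $u_t=u_x$, and $G[u]=J_0(x+t)(\sin y,\cos y)$. Since $J_0J_0'$ has no zero in $(0,2]$, the Jacobian has rank two at every interior point. So $u$ determines its PDE among all analytic ones. Yet without a derivative bound, no sound test can certify this at any positive noise level, even among quadratic PDEs.

**Full-rank solutions for the general results.** In each of the following cases, $J_G$ has rank $k$ everywhere.

- For the first case of Corollary 1 and any $r\ge2$, take $m=3$ and $G=(u_{xx},\partial_y^ru,\partial_y^{r-1}\partial_zu,\partial_z^ru)$. The function $u=e^{t+x}+\frac{y^{r+1}+z^{r+1}}{(r+1)!}+\frac{xy^{r-1}z}{(r-1)!}$ solves $u_t=u_{xx}$, and $G[u]=(e^{t+x},y,x,z)$.
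- For the second case, take $m=5$ and $G=(x,u_{xx},u_{xxx},u_{yy},u_{yz},u_{zz})$. The function $u=e^{t+x}+\frac{x_4x^2}{2}+\frac{y^3+z^3}{6}+x_5yz$ solves $u_t=u_{xxx}$, and $G[u]=(x,e^{t+x}+x_4,e^{t+x},y,x_5,z)$.
- For the six entries in Theorem 4, take $m=5$. The polynomial $u=\frac{t^2+tx^2+xz^2}{2}+\frac{x^4}{24}+x_4\big(t+\frac{y^2}{2}\big)+x_5yz$ solves $u_t=u_{xx}+u_{yy}$, and $G[u]=(x,y,t+\frac{x^2}{2},z,x_4,x_5)$.

## 5 Discussion

The two weaknesses of NR-JRC have different causes. The additional derivative comes from checking the rank pointwise, and Theorem 1 avoids it by using the image of a whole region. The dependence on a derivative bound belongs to the problem itself. For the libraries in Theorem 4, estimating the bound from the samples cannot give a sound test, because the same samples also come from an ambiguous polynomial.

Our impossibility results need at least two space variables, so they do not cover the one-dimensional library $(u,u_x)$ used in the experiments of Hauger et al. (2024). Theorems 3 and 4 hold in every dimension in which their libraries exist, but six entries can satisfy the Jacobian criterion only if $m\ge5$. The additional variables may be read as parameters of a family of experiments. The competing equations in these two theorems may have large degree and coefficients and need not be well-posed, all of which the definition of uniqueness permits. The first two examples show that the obstruction also occurs in dimensions two and three, between fixed equations of low degree.

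We have not determined whether the $o(1)$ in Corollary 1 can be removed for all smooth solutions, nor the exact exponent for an arbitrary library.

## 6 Conclusion

The noise tolerance of NR-JRC can always be improved by one derivative, and for every library order $r\ge2$ no further improvement of the exponent holds in general. For the libraries in the second case of Corollary 1, the optimal exponent is the same for all analytic equations involving the highest derivative and all their full-rank smooth solutions. Without a derivative bound, there are fixed second-order libraries for which no data set certifies uniqueness.

## References

- M. Boshernitzan. Universal formulae and universal differential equations. *Ann. of Math.* 124, 273–291, 1986.
- N. Boullé, D. Halikias, S. E. Otto and A. Townsend. One-shot identification of analytic systems. arXiv:2611.30470, 2026.
- S. L. Brunton, J. L. Proctor and J. N. Kutz. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. *Proc. Natl. Acad. Sci. USA* 113, 3932–3937, 2016.
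- R. C. Buck. The solutions to a smooth PDE can be dense in $C(I)$. *J. Differential Equations* 41, 239–244, 1981.
- R. J. Duffin. Rubel's universal differential equation. *Proc. Natl. Acad. Sci. USA* 78, 4661–4662, 1981.
- H. Hauger, P. Scholl and G. Kutyniok. Robust identifiability for symbolic recovery of differential equations. arXiv:2410.09938, 2024.
- Y. He, H. Zhao and Y. Zhong. How much can one learn a partial differential equation from its solution? arXiv:2204.04602, 2022.
- A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 953–956, 1957.
- N. H. Kuiper. On $C^1$-isometric imbeddings I. *Indag. Math.* 17, 545–556, 1955.
- E. Morina, P. Scholl and M. Holler. Symbolic recovery of PDEs from measurement data. arXiv:2602.15603, 2026.
- Y. Pan and H. Bölcskei. Recovering governing equations from solution data: identifiability bounds for linear and nonlinear ODEs. arXiv:2606.27285, 2026.
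- L. A. Rubel. A universal differential equation. *Bull. Amer. Math. Soc.* 4, 345–349, 1981.
- S. H. Rudy, S. L. Brunton, J. L. Proctor and J. N. Kutz. Data-driven discovery of partial differential equations. *Sci. Adv.* 3, e1602614, 2017.
- P. Scholl, A. Bacho, H. Boche and G. Kutyniok. Symbolic recovery of differential equations: the identifiability problem. arXiv:2210.08342, 2022.
- G. Strang and G. Fix. A Fourier analysis of the finite element variational method. In *Constructive Aspects of Functional Analysis*, C.I.M.E., 1973.
- V. Šverák. Rank-one convexity does not imply quasiconvexity. *Proc. Roy. Soc. Edinburgh Sect. A* 120, 185–189, 1992.
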